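\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\argmin}{\mathop{\rm argmin}}

\title[Smoothed Complexity of Generalized Lloyd's Algorithm]{Smoothed Complexity of Lloyd's Algorithm for Strongly Convex Sum-of-Minimum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sum-of-minimum optimization extends $k$-means clustering, and Lloyd's algorithm with it, from squared distances to general losses. For $k$-means, a small Gaussian perturbation of the input makes the algorithm stop after polynomially many iterations from every initialization. We ask whether this remains true for smooth and strongly convex losses, each perturbed by a Gaussian linear term. The answer is no, even when the condition number tends to one. We construct instances in dimension $d$, with polynomially many losses and inverse-polynomial noise, on which with high probability some initialization, depending on the noise, leads to $\exp(\Omega(\sqrt d/\log^2 d))$ iterations. We also give a condition that restores the polynomial bound. If each loss is a quadratic plus a function of $r$ linear forms, then with high probability the length of every run is bounded by a polynomial of degree $O(1+r)$ in the problem size, the condition number and the inverse noise level. This covers all strongly convex quadratics, $\ell_2$-regularized smooth convex generalized linear losses, and all smooth and strongly convex losses in fixed dimension.
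\end{abstract}

\maketitle

\section{Introduction}

We study the sum-of-minimum model of Ding, Chen, Wang and Yin \cite{DCWY}:
\begin{equation}\label{eq:som}
\min_{x_1,\dots,x_k\in\bR^d}\ F(x_1,\dots,x_k):=\frac1N\sum_{i=1}^N\min\{f_i(x_1),\dots,f_i(x_k)\}.
\end{equation}
The choice $f_i(x)=\frac12\|x-y_i\|^2$ gives \textbf{$k$-means clustering}. If each observation has its own precision matrix, the sub-functions $f_i$ are \textbf{quadratics with different Hessians}. The choice $f_i(x)=\ell(a_i^\top x,b_i)+\frac\lambda2\|x\|^2$ gives \textbf{regularized mixed regression}.

The basic method for \eqref{eq:som} is the generalized Lloyd's algorithm. It assigns each sub-function to its best parameter, refits the parameters, and repeats. Ding et al.\ extended the guarantee of \texttt{$k$-means++} initialization to smooth and strongly convex $f_i$, at the price of a factor $O(\kappa^2)$, where $\kappa$ is the condition number. For the iterations they proved an $O(1/T)$ decay of the averaged squared gradient. That rate does not say when the clustering stops changing, which is the stopping rule in their linear regression experiments.

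For $k$-means, the time to stop is explained by smoothed analysis. The worst case is exponential \cite{Vattani}, but Arthur, Manthey and R\"oglin \cite{AMR} proved that Gaussian noise in the data makes the expected number of iterations polynomial, however the algorithm is initialized. Since $k$-means is exactly the case $\kappa=1$, one might expect this theorem to extend as the initialization guarantee does, with a polynomial loss in $\kappa$.

We show that it does not, and we give a structural condition under which it does. We perturb each sub-function by an independent Gaussian linear term of standard deviation $\sigma$. For $k$-means this is the usual perturbation of the data. Our contributions are the following.
\begin{itemize}
\item \textbf{An exponential lower bound with $\kappa\to1$.} There are instances with $\kappa\le1+1/n$, $d=O(n^2\log^4n)$, and $N,k,1/\sigma$ polynomial in $n$, on which with high probability some initialization leads to $2^n$ iterations (Theorem~\ref{thm:lower}). The initialization depends on the noise. The result also holds if the sub-functions are randomly translated instead.
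\item \textbf{A polynomial upper bound for low non-quadratic rank.} Suppose that each sub-function is smooth and strongly convex, and is a quadratic plus a function of $r$ linear forms. Then, with probability at least $1-p$, every run from distinct initial parameters stops within $(Nkd\kappa/(\sigma p))^{O(1+r)}$ iterations (Theorem~\ref{thm:upper}). The quadratics and the linear forms may differ between sub-functions. The examples above have $r\le1$, and $r=d$ is always admissible.
\end{itemize}
Thus the condition number does not determine whether the smoothed complexity is polynomial. It is polynomial for quadratics with any polynomial $\kappa$, and it can be exponential for losses whose Hessians are everywhere close to the identity.

Section~\ref{sec:prelim} reviews earlier work and fixes the model. Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:theory} presents the theorems and the ideas behind them, and Section~\ref{sec:conclude} concludes. The proofs are in the appendices.

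We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $f_A=\sum_{i\in A}f_i$ for $A\subseteq[N]$.

\section{Related Work and Preliminary}\label{sec:prelim}

\subsection{Related work}
Smoothed analysis was introduced by Spielman and Teng \cite{ST}. Arthur and Vassilvitskii \cite{AV} applied it to Lloyd's algorithm \cite{Lloyd} and obtained a bound polynomial in $N^k$ and $1/\sigma$. Manthey and R\"oglin \cite{MR} proved the bounds $\mathrm{poly}(N^{\sqrt k},1/\sigma)$ and $k^{kd}\mathrm{poly}(N,1/\sigma)$, also for a large class of Bregman divergences. The polynomial bound for $k$-means is in \cite{AMR}. In all of these settings the sub-functions, suitably parametrized, differ only by affine terms. We know of no published smoothed analysis for the class of \cite{DCWY}, where they are unrelated to one another.

Our upper bound builds on three ideas from \cite{AV,MR,AMR}. An iteration is recorded by a transition graph. A center that hardly moves can be located from the points that its cluster exchanges. Some cluster takes three different values within a few iterations. The second idea rests on a formula for the mean, which is unavailable here. We replace it by a covering estimate for the critical points of signed sums, and we replace the case analysis of \cite{AMR} by one argument about cycles in the transition graph.

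Our lower bound borrows two ideas from the work of Michel and Scott \cite{MS} on local Max-Cut. One is a counter in which each level runs the next level three times. The other is the use of random subset sums \cite{Lueker} to control noisy quantities to exponential precision. Our subset-sum lemma is a standard second-moment argument in the manner of \cite{KKLO,Costello}. The long smoothed runs in \cite{MS} depend on a choice among improving moves. Lloyd's algorithm offers no such choice, and most of our construction serves to make many sub-functions switch in the same iteration.

\subsection{Definitions and assumptions}
An adversary chooses functions $h_1,\dots,h_N$, which are then perturbed.

\begin{assumption}\label{asp:convex}
Each $h_i:\bR^d\to\bR$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and attains its minimum in the unit ball.
\end{assumption}

These are the assumptions of \cite{DCWY} with $\kappa=L/\mu$, after a rescaling that fixes the unit in which noise is measured.

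\begin{assumption}\label{asp:noise}
We have $f_i(x)=h_i(x)-\langle g_i,x\rangle$, where $g_1,\dots,g_N\sim\calN(0,\sigma^2I_d)$ are independent and $0<\sigma\le1$.
\end{assumption}

If $h_i(x)=\frac12\|x-y_i\|^2$, then $f_i(x)$ equals $\frac12\|x-(y_i+g_i)\|^2$ up to a constant, and constants do not affect the algorithm.

\begin{definition}[Non-quadratic rank]
A function $h$ has non-quadratic rank at most $r$ if $h(x)=q(x)+\phi(Ax)$ for a polynomial $q$ of degree at most two, a matrix $A\in\bR^{r\times d}$ and a function $\phi$.
\end{definition}

\section{Algorithm}\label{sec:alg}

We analyze the version with exact refitting, which \cite{DCWY} uses whenever the group problems have closed-form solutions. Corollary~\ref{cor:gd} treats gradient steps.

\begin{algorithm}[htb!]
\caption{Generalized Lloyd's algorithm}\label{alg:lloyd}
\begin{algorithmic}[1]
\State Take distinct initial parameters $x_1^{(0)},\dots,x_k^{(0)}$.
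\For{$t=0,1,2,\dots$}
\State Put each $i\in[N]$ in $C_j^{(t)}$, where $j$ is the smallest index minimizing $f_i(x_j^{(t)})$.
\State Set $x_j^{(t+1)}=\argmin_x f_{C_j^{(t)}}(x)$ if $C_j^{(t)}\ne\emptyset$, and $x_j^{(t+1)}=x_j^{(t)}$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{length} $T$ of a run is the first $t$ at which no parameter changes. By strong convexity, this is also the first iteration that does not decrease $F$. Let $T_{\max}$ be the largest length over all initializations. It is a random variable determined by the noise.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Upper bound on the number of iterations}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{asp:convex} and \ref{asp:noise} hold and that each $h_i$ has non-quadratic rank at most $r$. For every $p\in(0,1)$, with probability at least $1-p$,
\[
T_{\max}\le\Big(\frac{10Nkd\kappa}{\sigma p}\Big)^{c_0\min\{1+r,\;k\}},
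\]
where $c_0$ is an absolute constant.
\end{theorem}

The bound is polynomial for quadratics ($r=0$) and for regularized generalized linear losses ($r\le1$). It is also polynomial for arbitrary smooth and strongly convex losses if $d$ or $k$ is fixed. For regression, note that the noise is the linear term of Assumption~\ref{asp:noise}, and not noise in $(a_i,b_i)$.

The idea is as follows. Suppose that a cluster gains a set $A$ and loses a set $A'$ while $F$ hardly decreases. Then its parameter is almost a critical point of $f_A-f_{A'}$. This function need not be convex, but low rank leaves few places for its critical points. Each sub-function that moves must also be almost tied between two such places. We show that these coincidences force each cluster to exchange at most two sub-functions, and that two such iterations cannot follow each other. The proof is in Appendix~\ref{app:upper}.

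\subsection{Lower bound on the number of iterations}
The exponent in Theorem~\ref{thm:upper} cannot be replaced by a constant, or by any function of an upper bound on $\kappa$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1$ with the following property. For every large $n$ there are $d=O(n^2\log^4n)$, $k\le N\le n^{c_1}$, $\sigma\ge n^{-c_1}$, and $C^\infty$ functions $h_1,\dots,h_N$ satisfying Assumption~\ref{asp:convex} with $\kappa\le1+1/n$, such that under Assumption~\ref{asp:noise}
\[
\bP(T_{\max}\ge2^n)\ge1-1/n.
\]
The same statement holds for the perturbation $f_i(x)=h_i(x-g_i)$.
\end{theorem}

Hence, when the other parameters are polynomial in $d$, the smoothed number of iterations is at most $\exp(O(d\log d))$ and can be as large as $\exp(\Omega(\sqrt d/\log^2d))$.

The proof makes Lloyd's algorithm simulate a counter with exponentially small motions of the parameters. Flipping a bit moves a large group of sub-functions. The initialization selects this group so that its noise cancels. Each member must then be almost tied between two clusters, although the noise has displaced all the ties. We restore them by using a difference of sub-functions that has exponentially many critical points, which is what low rank excludes. Auxiliary clusters make the whole group move at once. The details are in Appendix~\ref{app:lower}.

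\begin{corollary}\label{cor:gd}
On the instances of Theorem~\ref{thm:lower}, replace exact refitting by at least $\lceil n\log^2n\rceil$ gradient steps of size $1/\kappa$ on each cluster average, as in \cite[Algorithm 2]{DCWY}. With probability at least $1-1/n$, some initialization makes the partition change at $2^n$ consecutive reclassifications.
\end{corollary}

\section{Conclusion}\label{sec:conclude}

Smoothness and strong convexity do not give the generalized Lloyd's algorithm polynomial smoothed complexity, even when $\kappa\to1$. Together with bounded non-quadratic rank, they do. Several questions remain. Our long runs start from a noise-dependent initialization, and we prove no lower bound for the randomized seeding of \cite{DCWY}. Our hard losses have exponentially large third derivatives, and we do not know whether this is necessary. It is also open to close the gap between $\sqrt d$ and $d$ in the exponent, and to prove Theorem~\ref{thm:upper} in expectation.

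\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $\Lambda=10Nkd\kappa/(\sigma p)$. The letter $c$ denotes absolute constants that may change between occurrences. For $s\in\{0,\pm1\}^N$, let $|s|$ be the size of its support and let $f_s=\sum_is_if_i$. Define $h_s$ and $g_s$ likewise. We will discard at most six events, each of probability at most $1/\Lambda\le p/10$.

By Markov's inequality we may assume that $\|g_i\|\le\Lambda$ for all $i$. Then $\|\nabla f_i(0)\|\le2\Lambda$, so the minimizer of each nonempty cluster has norm at most $2\Lambda$. Also $\|\nabla f_i(x)\|\le\Lambda^2$ for $\|x\|\le4\Lambda$. Let $\Omega$ be the ball of radius $3\Lambda$. We use the bound on the $g_i$ only to pass to nets, and compute probabilities under the unconditioned Gaussian law.

Almost surely, disjoint nonempty sets have different minimizers. The parameters then stay distinct throughout a run. Indeed, suppose that $x_j^{(t+1)}=x_l^{(t+1)}$. One of the two clusters, say $C_l^{(t)}$, is empty. Either $C_j^{(t)}$ is empty too, or $f_{C_j^{(t)}}(x_j^{(t)})\le f_{C_j^{(t)}}(x_l^{(t)})=\min f_{C_j^{(t)}}$. In both cases $x_j^{(t)}=x_l^{(t)}$.

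\subsection{Properties of the perturbed functions}

\begin{lemma}\label{lem:generic}
Fix an integer $a\ge1$. Each of the following fails with probability at most $1/\Lambda$.
\begin{enumerate}
\item[(i)] There are no $x\in\Omega$ and linearly independent $s,s'\in\{0,\pm1\}^N$ with $|s|,|s'|\le ad$ and $\|\nabla f_s(x)\|,\|\nabla f_{s'}(x)\|\le\Lambda^{-ca}$.
\item[(ii)] For each $x\in\Omega$ and unit vector $u$, fewer than $4d$ indices satisfy $|\langle\nabla f_i(x),u\rangle|\le\Lambda^{-c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the threshold and round $x$ to a $\tau$-net of size $(9\Lambda/\tau)^d$.

In (i), the Gram determinant of $s,s'$ is a positive integer, so the density of $(g_s,g_{s'})$ is at most $\sigma^{-2d}$. A fixed net point and pair have probability at most $(\Lambda^c\tau)^{2d}$. There are at most $(2N+1)^{2ad}$ pairs, so the total is at most $(\Lambda^{ca}\tau)^d$.

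In (ii), round $u$ as well. The total is at most $(\Lambda^c/\tau)^{2d}N^{4d}(\Lambda^c\tau)^{4d}$.
\end{proof}

The next lemma is the only place where the rank is used.

\begin{lemma}\label{lem:cover}
Let $0<\epsilon\le\Lambda^{-8}$ and $s\neq0$. There is a finite set $Y_s$, determined by $g_s$, such that $\bE|Y_s|\le\Lambda^{11r|s|}$ and every $x\in\Omega$ with $\|\nabla f_s(x)\|\le\Lambda\epsilon$ is within $\Lambda^8\epsilon$ of $Y_s$.
\end{lemma}

\begin{proof}
Let $U$ be the span of the rows of the matrices $A$ of the functions in $h_s$, so that $\dim U\le r|s|$. Subscripts $U,V,W$ denote orthogonal projections. The projection of $\nabla h_s(x)$ to $U^\perp$ has the form $Mx_{U^\perp}+a(x_U)$, where $M$ is symmetric on $U^\perp$ and $a$ is $\Lambda$-Lipschitz. Put $\alpha=\Lambda^{-5}$ and $\eta=\Lambda\epsilon$. Split $U^\perp=V\oplus W$ according to whether the eigenvalues of $M$ exceed $\alpha$ in absolute value ($V$) or not ($W$).

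Take an $\eta$-net of $\Omega\cap U$ and an $(\eta/\alpha)$-net of $\Omega\cap W$. For each pair $(u,w)$ of net points, let $v\in V$ solve $Mv+a(u)_V=(g_s)_V$. Put $y=u+v+w$ in $Y_s$ if
\[
\|\nabla f_s(y)_U\|\le5\Lambda^2\eta/\alpha\quad\text{and}\quad\|\nabla f_s(y)_W\|\le2\Lambda\eta.
\]
Let $x$ be as in the statement and let $u,w$ be the net points nearest to $x_U,x_W$. Then $\|x_V-v\|\le2\Lambda\eta/\alpha$, so $\|x-y\|\le4\Lambda\eta/\alpha\le\Lambda^8\epsilon$. This gives the first condition. The second follows from $\|\nabla f_s(y)_W\|\le\eta+\alpha\cdot\eta/\alpha+\Lambda\eta$.

Given $(g_s)_V$, the points $y$ are fixed, and $(g_s)_U,(g_s)_W$ are independent isotropic Gaussians of variance at least $\sigma^2$. In dimension $m$, such a Gaussian hits a given ball of radius $\rho$ with probability at most $(\rho/\sigma)^m$. Therefore
\[
\bE|Y_s|\le\Big(\frac{9\Lambda}{\eta}\cdot\frac{5\Lambda^3\eta}{\alpha}\Big)^{\dim U}\Big(\frac{9\Lambda\alpha}{\eta}\cdot2\Lambda^2\eta\Big)^{\dim W}\le\Lambda^{11\dim U}.\qedhere
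\]
\end{proof}

\subsection{Slow transitions}
Let $\Phi^{(t)}=NF(x_1^{(t)},\dots,x_k^{(t)})$. \emph{Transition $t$} is the passage from $C^{(t-1)}$ to $C^{(t)}$. Its graph has the clusters as vertices and one directed edge for each index that moves. Put $s_j=\mathbf 1_{C_j^{(t)}}-\mathbf 1_{C_j^{(t-1)}}$, so that $|s_j|$ is the degree of $j$.

Call the transition \emph{slow} if $\Phi^{(t-1)}-\Phi^{(t+1)}\le\epsilon^2$. Strong convexity then bounds the motion of every parameter by $2\epsilon$ in each of the two refits. So the parameters of non-isolated vertices lie in $\Omega$ at times $t-1,t,t+1$. Since $x_j^{(t)}$ minimizes $f_{C_j^{(t-1)}}$ and $x_j^{(t+1)}$ minimizes $f_{C_j^{(t)}}$, we have
\begin{equation}\label{eq:slow}
\|\nabla f_{s_j}(x_j^{(t)})\|\le\Lambda\epsilon,\qquad |f_i(x_j^{(t)})-f_i(x_l^{(t)})|\le\epsilon^2\ \text{ if $i$ moves from $j$ to $l$}.
\end{equation}

\begin{lemma}\label{lem:sep}
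Assume (i) with $a=4$ and (ii) of Lemma~\ref{lem:generic}. There is $\delta=\Lambda^{-c}$ such that, for $\epsilon<\delta/(3\Lambda)$, every edge $jl$ of a slow transition has $\|x_j^{(t)}-x_l^{(t)}\|\ge\delta$, and no vertex has degree one.
\end{lemma}

\begin{proof}
Suppose that an index moves from $j$ to $l$ and that the distance is below $\delta$. Put $A=C_j^{(t-1)}$ and $A'=C_l^{(t)}$. Let $u$ be the unit vector from $x_l^{(t)}$ towards $x_j^{(t)}$. Each $i\in A'$ has $f_i(x_j^{(t)})\ge f_i(x_l^{(t)})$, so $\langle\nabla f_i(x_l^{(t)}),u\rangle\ge-\kappa\delta$. These inner products sum to at most $\Lambda\epsilon$, so each is at most $2\Lambda\delta$ in absolute value. By (ii), $|A'|<4d$. The same argument at time $t-1$, when the distance is at most $5\delta$, gives $|A|<4d$.

Both sets are nonempty. If $A=A'$, then $f_A(x_l^{(t)})\le f_A(x_j^{(t)})=\min f_A$, and the two parameters coincide. So $\mathbf 1_A$ and $\mathbf 1_{A'}$ are linearly independent. But $\nabla f_A$ and $\nabla f_{A'}$ both have norm at most $2\Lambda\delta$ at $x_j^{(t)}$, which contradicts (i).

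Now let $i$ be the only edge at $j$. Let $l$ be its other end and $\tau=\|x_j^{(t)}-x_l^{(t)}\|$. Strong convexity and \eqref{eq:slow} give $\tau^2/2\le\epsilon^2+\Lambda\epsilon\tau$. Then $\tau\le3\Lambda\epsilon<\delta$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:degree}
Assume the conclusion of Lemma~\ref{lem:sep}.
\begin{enumerate}
\item[(i)] For fixed $\epsilon\le\Lambda^{-c(1+r)}$, except with probability $2/\Lambda$, all degrees in all slow transitions are at most two.
\item[(ii)] For fixed $\epsilon\le\Lambda^{-c}$, except with probability $1/\Lambda$, all slow transitions have fewer than $2kd$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Markov's inequality, $|Y_s|\le\Lambda^{(11r+3)|s|}$ for all $s\ne0$, except with probability $\sum_{m\ge1}(2N)^m\Lambda^{-3m}\le1/\Lambda$.

Suppose that the set $J_3$ of vertices of degree at least three is nonempty, and let $D$ be its total degree. Let $J_2$ be the set of its neighbors outside $J_3$. They have degree exactly two, and $|J_2|\le D$. Put $J=J_3\cup J_2$ and call $(s_j)_{j\in J}$ the \emph{pattern}. Its size $m=\sum_{j\in J}|s_j|$ is at most $3D$.

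Let $e$ edges join $J$ to its complement. They meet $J$ in distinct vertices of $J_2$. Merge the complement into one root and choose a spanning forest that contains these $e$ edges. It has at most $|J|-e$ edges inside $J$. The set $E$ of the remaining edges inside $J$ therefore satisfies
\[
|E|\ge\frac{D+2|J_2|-e}{2}-(|J|-e)\ge\frac D2-|J_3|\ge\frac D6\ge\frac m{18}.
\]
We can choose $E$ as a function of the pattern.

Fix a pattern and condition on $(g_{s_j})_{j\in J}$. This fixes the sets $Y_{s_j}$. The conditional covariance of the noise is $\sigma^2\Pi\otimes I_d$, where $\Pi$ projects $\bR^N$ onto the orthogonal complement of the $s_j$. Each signed fundamental cycle of the forest lies in that complement. So for any $\xi$ supported on $E$, the complement contains a vector $z$ that agrees with $\xi$ on $E$ and has $\|z\|\le N\|\xi\|$. It follows that $\|\Pi\xi\|\ge\langle\xi,z\rangle/\|z\|\ge\|\xi\|/N$. Hence the conditional covariance of $(g_i)_{i\in E}$ is at least $(\sigma/N)^2I$.

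If a slow transition has this pattern, then Lemma~\ref{lem:cover} and \eqref{eq:slow} give points $y_j\in Y_{s_j}$ with
\[
\|y_j-y_l\|\ge\delta/2,\qquad|h_i(y_j)-h_i(y_l)-\langle g_i,y_j-y_l\rangle|\le\Lambda^{11}\epsilon
\]
for each $i\in E$ with ends $j,l$. For fixed $(y_j)$, this has conditional probability at most $(\Lambda^c\epsilon/\delta)^{m/18}$. There are at most $(2Nk)^m\le\Lambda^m$ patterns of size $m$. The total probability is at most
\[
\sum_{m\ge1}\big(\Lambda^{11r+4}(\Lambda^c\epsilon/\delta)^{1/18}\big)^m\le1/\Lambda.
\]

(ii) Round the parameters of the non-isolated vertices to an $\epsilon$-net of $\Omega$, and choose $2kd$ indices with their ends. By \eqref{eq:slow} and independence, the probability is at most $(9\Lambda/\epsilon)^{kd}(Nk^2)^{2kd}(\Lambda^c\epsilon/\delta)^{2kd}\le1/\Lambda$.
\end{proof}

\begin{lemma}\label{lem:three}
If $t\ge1$ and $C^{(t+1)}\ne C^{(t)}$, then $C_j^{(t-1)},C_j^{(t)},C_j^{(t+1)}$ are pairwise distinct for some $j$.
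\end{lemma}

\begin{proof}
Let $G_j=f_{C_j^{(t)}}-f_{C_j^{(t+1)}}$ and $\beta_j=G_j(x_j^{(t+1)})-G_j(x_j^{(t)})$. An index $i$ that moves from $j$ to $l$ contributes
\[
\big(f_i(x_j^{(t+1)})-f_i(x_l^{(t+1)})\big)+\big(f_i(x_l^{(t)})-f_i(x_j^{(t)})\big)
\]
to the sum of the $\beta_j$. Both terms are nonnegative, and the rule for ties prevents both from vanishing. So some $\beta_j$ is positive. If $C_j^{(t)}$ equals $C_j^{(t-1)}$ or $C_j^{(t+1)}$, then $\beta_j=0$. If $C_j^{(t+1)}=C_j^{(t-1)}$, then $x_j^{(t)}$ minimizes $f_{C_j^{(t+1)}}$ and $x_j^{(t+1)}$ minimizes $f_{C_j^{(t)}}$, so $\beta_j\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\epsilon=\Lambda^{-c\min\{1+r,k\}}$ with $c$ large. If $1+r\le k$, use Lemma~\ref{lem:degree}(i) and put $a=4$. Otherwise use Lemma~\ref{lem:degree}(ii) and put $a=2k$. In both cases the degrees in slow transitions are at most $ad$.

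Let $2\le t\le T-2$, so that $C^{(t+1)}\ne C^{(t)}$, and take $j$ from Lemma~\ref{lem:three}. Three distinct $0/1$ vectors are not collinear, so the vectors $s_j$ of transitions $t$ and $t+1$ are linearly independent. If both transitions were slow, both signed sums would have gradient of norm at most $2\Lambda\epsilon$ at $x_j^{(t)}$. This contradicts Lemma~\ref{lem:generic}(i). Hence $\Phi^{(t-1)}-\Phi^{(t+2)}>\epsilon^2$.

After the first refit, each index has a parameter in $\Omega$, so $\Phi^{(1)}-\sum_i\min f_i\le\Lambda^c$. Summing over $t$ gives $T\le3\Lambda^c/\epsilon^2+3$. None of the discarded events depends on the initialization.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{A slow threshold network}
The network below is a directed variant of the counter in \cite{MS}. We need two extra features. The influence of a unit on others is small compared with its influence on itself, and each influential unit has a copy that runs one step ahead.

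\begin{lemma}\label{lem:network}
Let $n\ge1$ and $0<\vartheta\le1/2$. There are $O(n)$ units, affine functions $M_v(s)=b_v+\sum_uJ_{vu}s_u$ of a $0/1$ state $s$, scales $\rho_v$, and states $s^{(0)},s^{(1)},\dots$ with the following properties. Write $u\to v$ if $u\ne v$ and $J_{vu}\ne0$, and let $o_u$ be the out-degree of $u$.
\begin{enumerate}
\item[(i)] $(2s_v^{(t+1)}-1)M_v(s^{(t)})\ge\rho_v$ for all $v,t$, and $s^{(t+1)}\ne s^{(t)}$ for $t\le2^n$.
\item[(ii)] All degrees are $O(1)$. If $u\to v$, then $|J_{vu}|\le2\vartheta J_{uu}$. If $o_u=0$, then $J_{uu}=0$.
\item[(iii)] Each $u$ with $o_u>0$ has its own \emph{predictor}, a unit $\hat u\ne u$ with $s_{\hat u}^{(t)}=s_u^{(t+1)}$ for all $t$.
\item[(iv)] $\vartheta^{O(n)}\le\rho_v\le\vartheta^n$, and $|b_v|,|J_{vu}|\le\vartheta^{-O(1)}\rho_v$. If $u\to v$ or $v=\hat u$, then $\rho_u$ and $\rho_v$ are within a factor $\vartheta^{-O(1)}$.
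\end{enumerate}
\end{lemma}

\begin{proof}
First take $\pm1$-valued neurons in the order $R_n,P_n,Q_n,A_n,\dots,R_1,P_1,Q_1,A_1,R_0$, and put $A_0=R_0$. Give the $m$-th neuron $p$ the weight $a_p=\vartheta^{n+2m}$. In each step every neuron takes the sign of its field. The field of $R_n$ is $a_{R_n}R_n$. For $1\le\ell\le n$ the other fields are
\begin{align*}
R_{\ell-1}&:\ a_{R_{\ell-1}}(R_{\ell-1}+2R_\ell-2P_\ell+2Q_\ell),\\
P_\ell&:\ a_{P_\ell}(P_\ell+R_\ell)+\vartheta^2a_{A_{\ell-1}}A_{\ell-1},\\
Q_\ell&:\ a_{Q_\ell}(Q_\ell+P_\ell)-\vartheta^2a_{A_{\ell-1}}A_{\ell-1},\\
A_\ell&:\ a_{A_\ell}(A_\ell+Q_\ell)+\vartheta^2a_{A_{\ell-1}}A_{\ell-1}.
\end{align*}
Thus $R_{\ell-1}$ takes the sign of $R_\ell-P_\ell+Q_\ell$, and each of the other three takes the majority of the signs of its three terms. Write the field of $p$ as $\sum_qa_{pq}q$. It is at least $\vartheta^{14}a_p$ in absolute value, and $|a_{pq}|\le2\vartheta^2a_q$ for $q\ne p$.

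If all neurons after $R_\ell$ agree with it, they do not change in the next step. Suppose instead that they all disagree with it at time $0$, and that $R_\ell$ is constant until $A_\ell$ agrees with it. We claim that $A_\ell$ first agrees at time $T_\ell=3^{\ell+1}-3$, and that all neurons after $R_\ell$ then agree. This is trivial for $\ell=0$. For $\ell\ge1$, assume by symmetry that $R_\ell=1$ and put $T'=T_{\ell-1}$. Three uses of the induction hypothesis give the following changes.
\begin{itemize}
\item $R_{\ell-1}$ rises at time $1$, $A_{\ell-1}$ rises at $1+T'$, and $P_\ell$ rises at $2+T'$.
\item $R_{\ell-1}$ falls at $3+T'$, $A_{\ell-1}$ falls at $3+2T'$, and $Q_\ell$ rises at $4+2T'$.
\item $R_{\ell-1}$ rises at $5+2T'$, $A_{\ell-1}$ rises at $5+3T'$, and $A_\ell$ rises at $6+3T'=T_\ell$.
\end{itemize}
This proves the claim. Let $p(t)$ be the trajectory from the state in which only $R_n$ is positive.

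Now replace each neuron $p$ by units $p^0,p^1,p^2$, with respective fields
\[
\vartheta\sum_qa_{pq}q^1,\qquad a_pp^1+\sum_{q\ne p}a_{pq}q^2,\qquad\vartheta a_p(p^2+2p^1).
\]
Give all three the scale $\vartheta^{15}a_p$. Then $p^e(t)=p(\lfloor(t+2-e)/2\rfloor)$ is a trajectory with the margins in (i). For $p^0$ and $p^2$ this is immediate. In the field of $p^1$, the self term holds either the old or the new value of $p$, and the new value can only increase the margin. The dynamics is deterministic and $A_n^1$ changes at time $2T_n-1$, so no earlier state is a fixed point. The predictors of $p^1$ and $p^2$ are $p^0$ and $p^1$. Delete $A_n^2$, which influences no other unit, and pass to $0/1$ variables. Properties (ii) and (iv) can be read from the fields.
\end{proof}

\subsection{Two tuning lemmas}
Put $\nu=\lceil n\log^2n\rceil$ and $\zeta=2^{-\nu}$.

\begin{lemma}\label{lem:select}
Let $D\nu\le m\le2^\nu$ and let $y\in\bR^D$ have $\|y\|\le m$. Let $G_{a,q}\sim\calN(0,I_D)$ be independent for $a\in[m]$, $q\in[K]$. Except with probability $e^8m/K$, some $\pi\in[K]^m$ satisfies $\|\sum_aG_{a,\pi(a)}-y\|_\infty\le\zeta$.
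\end{lemma}

\begin{proof}
Let $Z$ count the successful $\pi$, and let $p_0$ be the probability for one of them. Points of the target box have norm at most $2m$, so $1/p_0\le(\sqrt{2\pi m}/(2\zeta))^De^{2m}\le e^{4m}$.

Suppose that two choices agree in $t$ places. We claim that both succeed with probability at most $e^{8t}p_0^2$. For $t>m/2$ this follows from the bound on $1/p_0$. For $\tau=t/m\le1/2$, the joint density of the two sums divided by the product of their densities is
\[
(1-\tau^2)^{-D/2}\exp\Big(\frac{2\tau\langle x,x'\rangle-\tau^2(\|x\|^2+\|x'\|^2)}{2m(1-\tau^2)}\Big)\le e^{t+16t/3}
\]
on the box. For two uniformly random choices, $t$ is binomial with parameters $m$ and $1/K$. So $\bE Z^2/(\bE Z)^2\le\exp(e^8m/K)$. Finally, $\bP(Z>0)\ge(\bE Z)^2/\bE Z^2$.
\end{proof}

For $\delta>0$ and $|\beta|\le1$, define $W_{\delta,\beta}:\bR\to\bR$ by $W_{\delta,\beta}(0)=0$ and
\[
W_{\delta,\beta}'(x)=\sqrt\sigma\,x+\delta\,\omega(x/\delta),\qquad\omega(t)=\sin2\pi t+\beta(1-\cos2\pi t).
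\]
Then $W_{\delta,\beta}'(0)=0$ and $|W''_{\delta,\beta}|\le10$.

\begin{lemma}\label{lem:wiggle}
Let $\sigma$ be below a suitable absolute constant. For each $\gamma\in\bR$, the function $W_{\delta,\beta}(x)-\gamma x$ has critical points $x_-<x_0<x_+$ with $|x_0|\le3|\gamma|/\sqrt\sigma$ and $x_\pm-x_0=\pm\delta(1+O(\sqrt\sigma))$. Passing from $x_0$ to $x_\pm$ changes its value by $\pm\delta^2(\beta+O(\sqrt\sigma))$.
\end{lemma}

\begin{proof}
With $x=\delta t$ and $t^*=\gamma/(\delta\sqrt\sigma)$, the equation is $\sqrt\sigma(t-t^*)+\omega(t)=0$. At integers, $\omega=0$ and $\omega'=2\pi$. So each integer $m$ with $|m-t^*|\le3/2$ has a root within $O(\sqrt\sigma|m-t^*|)$ of it. Use the integer nearest to $t^*$, for which $|m-t^*|\le|t^*|$, and its two neighbors. The last assertion holds because $\omega$ has mean $\beta$.
\end{proof}

We call $x_0$ the \emph{middle} critical point.

\subsection{The instance}
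The dimension, specified below, is $d=\Theta(\nu^2)$. Put
\[
B=d\nu,\qquad\lambda=\frac1{dn},\qquad\vartheta=\frac\lambda{B^5},\qquad\sigma=n^{-c_2},
\]
and take the network of Lemma~\ref{lem:network}. The constant $c_2$ is chosen last.

The notation $\tO(\cdot)$ hides a power of $n$ that does not depend on $c_2$. A quantity is \emph{small} if it is $\tO(\sigma^c)$ for an absolute $c>0$. It is \emph{negligible} for a unit $v$ if it is a small multiple of $\rho_v$. Only finitely many exponents occur below, so a large $c_2$ puts all small quantities below any inverse polynomial that we need. Each $\rho_v$ is small, and $\tO(\zeta)$ is negligible for every unit.

\medskip\noindent\textbf{Nodes and links.}
We call the indices $i$ \emph{points}, and we call the clusters that take part in the simulation \emph{nodes}. A \emph{link} of unit $u$ between nodes $j$ and $l$ consists of two points. Each has signs $\varepsilon_{ij}=-\varepsilon_{il}\in\{\pm1\}$, and the two points have opposite signs. In state $s$, a point of the link sits at the end where its sign is $2s_u-1$. So flipping $u$ swaps the two points. A \emph{bundle} consists of $\nu$ parallel links of one unit. A \emph{fan} for $u$ at $j$ is a set of new nodes, called children of $j$, each joined to $j$ by a bundle of unit $u$.

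There is a hub $\Sigma_v$ for each unit $v$ and a coupler for each arc $u\to v$. The other nodes are children in fans, as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
node & fans & short unit\\
\midrule
hub $\Sigma_v$ & $B^2$ leaves for $v$; $B$ relays for each $u$ with $u\to v$ & none\\
coupler $u\to v$ & $B$ relays for $u$ & $v$\\
relay for $u$ & $B^2$ leaves for $u$ & $\hat u$\\
leaf for $u$ & none & $u$\\
\bottomrule
\end{tabular}
\end{center}
A coupler or relay with fan unit $u$ and short unit $u'$ also has two \emph{single} links. One has unit $u$ and goes to $\Sigma_u$. The other has unit $u'$ and goes to $\Sigma_{u'}$.

A node other than a hub \emph{owns} its incident links that are not in its own fan. Every link has exactly one owner. Each node also holds $B^4$ \emph{background} points in every state. So the number $H_j\le2B^4$ of points at node $j$ does not depend on the state. The units meeting at a node have scales within a factor $\tO(1)$, so ``negligible'' means the same for all of them.

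\medskip\noindent\textbf{Intended margins.}
Put $\Psi_{ij}=\varepsilon_{ij}f_i$. The \emph{margin} of a point with ends $j,l$ is $-\Psi_{ij}(x_j)-\Psi_{il}(x_l)$. It is positive exactly when the point strictly prefers the end with sign $+1$.

Let $N_v$ be the number of points of unit $v$ incident to $\Sigma_v$, and put $\theta_v=\rho_v/(4\nu B^2N_v)$. For a point $i$ of unit $v$, we aim at the margin
\[
\bar m_i(s)=\mathbf 1[i\text{ is incident to }\Sigma_v]\,\frac{M_v(s)}{N_v}+\alpha_i\theta_v(2s_{\hat v}-1).
\]
Here $\alpha_i=1$ in bundles incident to a relay, and $\alpha_i=-\nu(B^2+1)$ in the single link from a relay for $v$ to $\Sigma_v$. For other points the last term is absent. Every point has $\alpha_i=1$ or is incident to the hub of its unit. So Lemma~\ref{lem:network}(i) and (iii) give
\begin{equation}\label{eq:intended}
(2s_v^{(t+1)}-1)\,\bar m_i(s^{(t)})\ge\theta_v.
\end{equation}
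We divide the linear part of $\bar m_i$ between the ends of $i$ as follows.
\begin{itemize}
\item The coupler $u\to v$ supplies $\frac12J_{vu}s_u$ to each point of its link to $\Sigma_v$. It supplies $\frac1{2o_u}J_{uu}s_u$ to each point of its link to $\Sigma_u$.
\item A relay for $u$ supplies $2\alpha_i\theta_us_{\hat u}$ to each incident point of unit $u$.
\item The hub $\Sigma_v$ supplies to each incident point of unit $v$ the linear part of $M_v/N_v$, minus what a coupler supplies to that point.
\end{itemize}
All other shares are zero. At a hub or relay $j$, write the share of point $i$ as $\sum_u\gamma_{iju}s_u$, and put $\Gamma_j=\max_{i,u}|\gamma_{iju}|$. At such a node, the shares of the points of any one unit sum to zero.

\medskip\noindent\textbf{Coordinates.}
The space $\bR^d$ consists of:
\begin{itemize}
\item two \emph{position blocks} of $\nu$ coordinates each;
\item $O(1)$ \emph{signal} coordinates and one \emph{main} coordinate;
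\item one \emph{leaf} coordinate for each label $1,\dots,2\nu+3$;
\item two \emph{dials}, each with one coordinate for every label $0,\dots,2\nu+3$ and every scale $\delta=0.9^a$, $0\le a\le8\nu$.
\end{itemize}
For a node $j$ other than a hub, let $W_j$ be the following sum of functions of single coordinates. A dial coordinate of scale $\delta$ contributes $W_{\delta,1}$ if its label is $0$, and $W_{\delta,0}$ otherwise. If $j$ is the coupler $u\to v$, the main coordinate contributes $W_{\delta,\beta}$, where
\begin{equation}\label{eq:main}
H_j\delta^2=J_{uu}/o_u,\qquad\lambda\beta\delta^2=-J_{vu}.
\end{equation}
Here $|\beta|\le2\vartheta o_uH_j/\lambda\le1$. Every other coordinate contributes half its square.

\medskip\noindent\textbf{Local terms.}
For each link point $i$ incident to $j$, we build a function $\psi_{ij}$ from three kinds of terms.
\begin{enumerate}
\item[(a)] At a hub or relay, give each incident unit $u$ its own signal coordinate vector $e_u$. Include the term $-\lambda\sum_u\gamma_{iju}\langle e_u,x\rangle/\Gamma_j$.
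\item[(b)] At a node other than a hub, fix an owned point $i_0$ of the short unit with $\varepsilon_{i_0j}=1$. Give the other owned points distinct positive labels. For each of them, add $\lambda$ times the sum of all coordinates with its label. If the point is in the short unit, subtract the same term from $\psi_{i_0j}$. Otherwise subtract it in equal shares from the points of the fan.
\item[(c)] At a node other than a hub, add $\lambda W_j$ to $\psi_{i_0j}$.
\end{enumerate}
The terms (a) and (b) sum to zero over each unit at $j$, and they are the same for all bundles of a fan.

\medskip\noindent\textbf{Candidates and functions.}
The instance contains many candidates for the roles above, and the initialization will select among them. Let $K$ be a large fixed power of $n$, independent of $c_2$. Single links have one candidate. Each bundle has $K$ candidate bundles, and each of the $\nu$ links of a candidate bundle has $K^2$ candidate links. Each background point has $K$ candidates. Candidates for the same role have the same local terms. Every candidate point is a sub-function of the instance, so $N=n^{O(1)}$.

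Give each node a unit vector $z_j$ in the first position block, and each candidate link a unit vector $z'$ in the second. A random choice makes all pairwise inner products $o(1)$. Let $\chi$ be a fixed smooth radial cutoff that equals one up to radius $1/10$ and vanishes beyond radius $1/5$. For a point of a candidate link between $j$ and $l$, put $y_i=(z_j+z_l)/2+z'$ and
\[
h_i(x)=\tfrac12\|x-y_i\|^2+\varepsilon_{ij}(\chi\psi_{ij})(x-z_j)+\varepsilon_{il}(\chi\psi_{il})(x-z_l).
\]
For a background candidate of $j$, put $y_i=z_j+\xi_i$ and $h_i(x)=\frac12\|x-y_i\|^2$. For now the $\xi_i\sim\calN(0,I_d/d)$ are independent random vectors. We fix them at the end.

On the unit ball, $\psi_{ij}$ and its first two derivatives are $O(\lambda\sqrt d)$. Hence $\|\nabla^2h_i-I\|=o(1/n)$ everywhere. Except with probability $n^{-2}$, all $\|g_i\|\le2\sigma\sqrt d$, all $\|\xi_i\|=1+o(1)$, and each $\xi_i$ has inner product $o(1)$ with all the other vectors $\xi,z,z'$. We abandon the construction if one of these bounds fails.

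\subsection{The initialization}
All calculations at node $j$ take place within distance $1/10$ of $z_j$. There each incident $f_i$ is \emph{separable}, that is, a sum of functions of single coordinates. For a selection of candidates, let $S_{ju}=\sum_i\Psi_{ij}$ and $G_{ju}=\sum_i\varepsilon_{ij}g_i$, where the sums run over the incident points of unit $u$. The squared distances cancel within each link, so
\begin{equation}\label{eq:S}
S_{ju}(x)=\begin{cases}-\langle G_{ju},x\rangle&\text{if $j$ has a fan for $u$},\\ \lambda W_j(x-z_j)-\langle G_{ju},x\rangle&\text{if $u$ is the short unit of $j$}.\end{cases}
\end{equation}
The sum of the sub-functions at $j$ in state $s$ is $F_j^s=F_j^0+\sum_us_uS_{ju}$. Here $F_j^0$ is a quadratic with Hessian $H_jI$, because $i_0$ is absent in state $0$.

At a node other than a hub, write $S$ for the function \eqref{eq:S} of the short unit. By Lemma~\ref{lem:wiggle}, $S$ has a critical point $q_j$ that uses the middle critical point in every oscillating coordinate, and $q_j-z_j$ is small.

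\begin{lemma}\label{lem:dial}
Suppose that $x-z_j$ is small and that $x$ agrees with $q_j$ on one of the dials. Let $\tau$ be small. Prescribe numbers $a_i$ with $|a_i|\le\tau$ for the owned points $i\ne i_0$, and a number $a_0$ with $|a_0|\le\tau^2$. There is a vector $w$ supported on that dial, with $\|w\|=\tO(\tau+\zeta)$, such that $\nabla S(x+w)=\nabla S(x)$ and
\[
|\Psi_{ij}(x+w)-\Psi_{ij}(x)-a_i|\le\zeta,\qquad|S(x+w)-S(x)-a_0|\le\zeta.
\]
\end{lemma}

\begin{proof}
Go through the scales in decreasing order, starting at the smallest $\delta$ with $\lambda\delta\ge\tau$. We maintain that the changes still needed are at most $2\lambda\delta$ for each $\Psi_{ij}$ and at most $2\lambda\delta^2$ for $S$. At scale $\delta$, move each coordinate in use from its middle critical point to a neighboring one. The direction is the sign of the change still needed for its label, where label $0$ stands for $S$. This preserves $\nabla S$.

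On the dials, the gradient of $\Psi_{ij}$ is that of its term (b) plus a small vector. So $\Psi_{ij}$ changes in the required direction by $\lambda\delta$, up to a small relative error. By Lemma~\ref{lem:wiggle}, $S$ changes in the required direction by $\lambda\delta^2$, up to a small relative error, since only label $0$ has $\beta\neq0$. The changes still needed are now at most $1.1\lambda\delta$ and $1.1\lambda\delta^2$. This restores the invariant at scale $0.9\delta$. After the last scale both are below $\zeta$.
\end{proof}

\begin{lemma}\label{lem:tune}
Except with probability $2n^{-2}$, there are a selection of candidates and positions
\[
x_j(s)=\bar x_j+\sum_us_uw_{ju},
\]
where $u$ runs over the units incident to $j$, such that the following hold for every state $s$.
\begin{enumerate}
\item[(I)] $x_j(s)-z_j$ is small, and $\|\nabla F_j^s(x_j(s))\|=\tO(\zeta)$.
\item[(II)] At these positions, each selected link point has margin $\bar m_i(s)$ up to a negligible error.
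\end{enumerate}
\end{lemma}

\begin{proof}
For the gradient bound it suffices to arrange, up to $\tO(\zeta)$, that
\begin{equation}\label{eq:stat}
\nabla F_j^0(\bar x_j)=0,\qquad\nabla S_{ju}(x_j(s))=-H_jw_{ju}\quad\text{whenever }s_u=1.
\end{equation}
Expose the noise of the single links. Then treat the hubs, the couplers, the relays and the leaves, in this order, performing the four steps below at each node. When a node is reached, the links that it owns have been selected and their other ends have been placed.

For a coupler or relay $j$ with fan unit $u$, let $\Delta_{ij}=\Psi_{ij}(\bar x_j+w_{ju})-\Psi_{ij}(\bar x_j)$. We will ensure the following property.
\begin{enumerate}
\item[(III)] For each point of the fan, $\Delta_{ij}$ is a small multiple of $\sqrt{\rho_u}$. The sum of the $\Delta_{ij}$ over each bundle of the fan is negligible.
\end{enumerate}
An individual $\Delta_{ij}$ may be far larger than the intended margins, so the child has to cancel it.

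\medskip\noindent\emph{Step 1: the moves $w_{ju}$.}

\emph{Hub.} Put $\bar x_j=z_j$ and $w_{ju}=(\Gamma_j/\lambda)e_u$. In the signal coordinates, the gradient of $\Psi_{ij}$ is that of its term (a) plus a small vector. So these moves supply the intended shares up to negligible errors.

\emph{Coupler $u\to v$.} Put $\bar x_j=q_j$ and $w_{jv}=0$. To define $w_{ju}$, first move the main coordinate to its upper neighboring critical point. By \eqref{eq:main}, this changes $S$ by $-J_{vu}$ up to a negligible error. It changes each $\Psi_{ij}$ with $i\ne i_0$ by a small multiple of $\sqrt{\rho_u}$. Next use the first dial, with $a_0=0$ and $\tau$ a small multiple of $\sqrt{\rho_u}$, to make $-\Delta_{ij}s_u$ the intended share of each owned point $i\ne i_0$. The share of $i_0$ is then correct too, because $S$ changes by $-J_{vu}$. All errors are negligible, and so is $H_j\|w_{ju}\|^2-J_{uu}/o_u$.

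\emph{Relay for $u$.} Put $w_{j\hat u}=(\Gamma_j/\lambda)e_{\hat u}$, which supplies the intended shares as at a hub. Put $\bar x_j=q_j-(1+H_j/\lambda)w_{j\hat u}$. If the parent $l$ is a hub, put $w_{ju}=0$. If it is a coupler, obtain $w_{ju}$ from the first dial, prescribing $a_i=-\Delta_{il}$ on the parent bundle and zero for all other quantities. By (III) at $l$, the norm of $w_{ju}$ is a small multiple of $\sqrt{\rho_u}$.

\emph{Leaf for $u$.} If the parent $l$ is a hub, put $w_{ju}=0$. If it is a relay, choose $w_{ju}$ on the leaf coordinates so that
\[
\langle\nabla\Psi_{ij}(q_j),w_{ju}\rangle=-\Delta_{il}\qquad\text{for all owned }i\ne i_0.
\]
The matrix of this system is $\lambda I$ plus a small matrix, so $\|w_{ju}\|$ is a small multiple of $\sqrt{\rho_u}$. In both cases put $\bar x_j=q_j-(1+H_j/\lambda)w_{ju}$. Below a relay, the move changes $\Psi_{ij}$ by $-\Delta_{il}+\tO(\|w_{ju}\|^2)$ for $i\neq i_0$, and it changes $S$ by $\tO(\|w_{ju}\|^2)$. These errors are negligible. By the second part of (III), the move then also cancels $\Delta_{i_0l}$ up to a negligible error.

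In each case \eqref{eq:stat} holds exactly for the short unit. Indeed, $S$ has Hessian $\lambda I$ on the signal and leaf coordinates, and the move of the fan unit preserves $\nabla S$. The moves at a node have disjoint supports. By separability, each margin is therefore an affine function of $s$. We have shown that its linear part is that of $\bar m_i$ up to a negligible error.

\medskip\noindent\emph{Step 2: the constant terms.}
Let $j$ own the point $i$, whose other end is $l$. We have $h_i(z_j)=h_i(z_l)$, and $\bar x_j-z_j$, $\bar x_l-z_l$ and $g_i$ are small. So the margin of $i$ in state $0$ differs from $\bar m_i(0)$ by a small amount. Prescribing the changes of all owned $\Psi_{ij}$ is the same as prescribing those with $i\ne i_0$ and that of $S$. Apply Lemma~\ref{lem:dial} to the second dial, with $\tau$ the square root of a small quantity, and add the resulting vector to $\bar x_j$. This corrects the margins up to $\tO(\zeta)$. By separability, it preserves everything arranged in Step 1, so (II) holds for the points owned by $j$. Only three layers of nodes lie below the hubs, so the square roots keep $\bar x_j-z_j$ small.

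\medskip\noindent\emph{Step 3: the fans.}
Consider a fan for $u$ at $j$ with $m\in\{B,B^2\}$ bundles. Let $G_0$ be the part of $G_{ju}$ that comes from outside the fan, and put $y=H_jw_{ju}-G_0$. By \eqref{eq:S}, we need the signed noise of the fan to sum to $y$. The vector $G_0$ involves at most two points if $m=B$, and $O(B)$ points if $m=B^2$. Hence $\|y\|\le\sigma m$. Let $\hat w$ be the direction of $w_{ju}$, or any unit vector if $w_{ju}=0$. No noise of the candidates in this fan has been exposed yet.

First expose the components along $\hat w$. In each candidate bundle, use Lemma~\ref{lem:select} with $D=1$ to select $\nu$ links whose signed noise along $\hat w$ sums to $\langle y,\hat w\rangle/m$. The sums of the signed noise orthogonal to $\hat w$ are still independent $\calN(0,2\nu\sigma^2I_{d-1})$ vectors. Use Lemma~\ref{lem:select} with $D=d-1$ to select one candidate for each bundle so that these vectors add up to the rest of $y$. This gives \eqref{eq:stat} for $u$.

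It remains to check (III) at couplers and relays. The first part follows from the sizes of the moves in Step 1, since no local term of a fan point involves the main coordinate. For the second part, all bundles have the same local terms and the same noise along $\hat w$. So their sums of $\Delta_{ij}$ agree up to $\tO(\zeta)$. The sum over all incident points of unit $u$ is $-H_j\|w_{ju}\|^2+\tO(\zeta)$. At a coupler, the link to $\Sigma_u$ accounts for this up to a negligible error. At a relay, this sum is negligible, and so is the sum over the owned points, by (III) at the parent or because $w_{ju}=0$. In both cases the fan, and hence each bundle, has a negligible sum.

\medskip\noindent\emph{Step 4: the background.}
The condition $\nabla F_j^0(\bar x_j)=0$ asks that the vectors $\xi_i+g_i$ of the $B^4$ background points sum to a given vector of norm $O(\nu B^2)\le B^4/\sqrt d$. These vectors are unexposed isotropic Gaussians of variance at least $1/d$. So Lemma~\ref{lem:select} with $D=d$ provides the selection.

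\medskip
The failure probabilities in all uses of Lemma~\ref{lem:select} sum to $\tO(1)/K$, with a hidden factor independent of $K$. This is below $n^{-2}$ when $K$ is large enough.
\end{proof}

\subsection{The run}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the selection of Lemma~\ref{lem:tune}. Start the parameter of each node $j$ at the minimizer of its cluster in state $s^{(0)}$. Give each unselected point $i$ a parameter of its own, at its minimizer $y_i+g_i$. The number $k\le N$ of parameters does not depend on the selection. The minimizers $y_i+g_i$ are almost surely distinct, and they are far from all $z_j$.

Suppose that the parameter of each node is within $\tO(\zeta)$ of $x_j(s^{(t)})$. By (I) and strong convexity, this holds if the parameters have been fitted to the state $s^{(t)}$. We determine the next partition.

Each unselected point stays at its own minimizer. For a selected point $i$, the squared distance from $y_i$ to the parameter of an incident node is at most $3/2+o(1)$. The squared distance to every other parameter is at least $2-o(1)$. At all these parameters $f_i(x)=\frac12\|x-y_i\|^2+o(1)$. So background points stay at their nodes, and each link point chooses between its two ends. By (II), its margin differs from $\bar m_i(s^{(t)})$ by a negligible amount. For large $c_2$ this amount is below $\theta_v$, where $v$ is the unit of the point. By \eqref{eq:intended}, the new partition is that of $s^{(t+1)}$.

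By induction, $C^{(t)}$ is the partition of $s^{(t+1)}$ for all $t$. Lemma~\ref{lem:network}(i) gives $T_{\max}\ge2^n$, except with probability $2n^{-2}$ over $(\xi,g)$. By averaging, we can fix the $\xi_i$, with norms $1+o(1)$, so that the failure probability over $g$ is at most $1/n$. All Hessians are $I+o(1/n)$, and all minimizers $y_i$ have norm at most $3$. A rescaling of the variable and of the function values gives Assumption~\ref{asp:convex} with $\kappa\le1+1/n$. It changes $\sigma$ by a bounded factor.

Finally, let $f_i(x)=h_i(x-g_i)$. The squared distance gives the same linear noise as before, plus a small constant. Near a node, the terms (a) and (b) change by small constants, and $W_j$ is translated by $g_{i_0}$. The constants are absorbed in Step 2. The critical points of $S$ are translated by a small vector. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gd}]
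Each gradient step shrinks the distance to the minimizer of the cluster by a factor $1-1/\kappa\le1/n$. After $\nu$ steps that distance is below $\zeta$. The induction above needs only accuracy $\tO(\zeta)$, so it gives the same sequence of partitions.
\end{proof}

\end{document}
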